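# CERTIFYING FINITE-STEP TRANSFER: ONE CUBIC IDENTITY AND THE EXACT ENDPOINT MODULUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadratic model can misrank two finite updates because their Taylor remainders differ. Anonymous (2027) showed that, under an $L_H$-Lipschitz Hessian, the largest possible difference is $L_H d_3/6$, where $d_3$ is a weighted path distance with an explicit formula. We give a short proof of the full theorem, including that formula, from one identity for the gradient of a Chebyshev cubic. The same cubic certifies that a proposed path is shortest and supplies the worst-case objective. The proof therefore needs no analysis of geodesics on a cone and no optimization over cubic forms. It covers every dimension and every pair of endpoints, and it uses only elementary calculus and linear algebra.

## 1 INTRODUCTION

Second-order methods judge an update by a local quadratic model. When the Hessian is Lipschitz, the error at one update obeys a classical cubic bound (Nesterov & Polyak, 2006). A comparison of two updates depends on the difference of two errors, which may largely cancel. Theorem 1 of *Valuing Optimization Geometry* (Anonymous, 2027) determines exactly how large this difference can be.

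The argument outlined there has three parts. It describes the shortest weighted paths through a metric cone, integrates a gradient bound along such a path, and constructs cubics that attain equality. The integration is immediate. The work lies in showing that no other path is shorter and in finding an attaining objective with the required Hessian-Lipschitz constant.

We settle both points with the single family

$$p_m(s)=4\langle m,s\rangle^3-3\|s\|^2\langle m,s\rangle,\qquad \|m\|\le 1. \tag{1}$$

This yields three simplifications:

- **One computation.** Expanding a square gives $\|\nabla p_m(s)\|\le 3\|s\|^2$. The Hessian-Lipschitz bound is the same inequality, read through the symmetry of the third derivative.
- **No geodesic analysis.** The increment of $p_m$ bounds the length of every competing path from below. The closed form of $d_3$ becomes a by-product of sharpness.
- **One extremal family.** Small and large angles differ only in the choice of $m$, which is explicit in both cases.

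## 2 THE ENDPOINT TRANSFER PROBLEM

Fix $d\ge1$, a point $w\in\mathbb R^d$, and a second-order jet $(f_0,h,H)$ with $H$ symmetric. Let $x,y\in\mathbb R^d$ be two actions, and let $B$ be the closed ball about $0$ of radius $R\ge\max\{\|x\|,\|y\|\}$. Given $L_H\ge0$, call a $C^2$ function $F$ *admissible* if it has this jet at $w$ and

$$\|\nabla^2F(z)-\nabla^2F(z')\|_{\rm op}\le L_H\|z-z'\|\qquad(z,z'\in w+B). \tag{2}$$

Its remainder is

$$\rho(s)=F(w+s)-f_0-h^\top s-\tfrac12 s^\top Hs .$$

For piecewise $C^1$ paths $\gamma:[0,1]\to\mathbb R^d$, put

$$\ell(\gamma)=3\int_0^1\|\gamma(t)\|^2\|\gamma'(t)\|\,dt,\qquad d_3(x,y)=\inf_{\gamma:x\to y}\ell(\gamma).$$

These paths may leave $B$. Allowing all absolutely continuous paths changes nothing below.

Write $x=au$ and $y=bv$ with $a,b\ge0$ and unit vectors $u,v$. If an endpoint is zero, its direction is free, and we choose $v=-u$. Let $\theta\in[0,\pi]$ be the angle between $u$ and $v$, and define

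$$D=\bigl(a^6+b^6-2a^3b^3\cos(\min\{3\theta,\pi\})\bigr)^{1/2}. \tag{3}$$

**Theorem 1** (Exact endpoint transfer modulus; Anonymous, 2027)**.** *For all $x,y$ we have $d_3(x,y)=D$ and*

$$\max_{F\text{ admissible}}|\rho(y)-\rho(x)|=\frac{L_H}{6}\,d_3(x,y). \tag{4}$$

*The maximum is attained by a polynomial of degree at most three that satisfies (2) on all of $\mathbb R^d$. If $x\ne y$ and condition (2) is dropped, the supremum is infinite.*

## 3 ONE CERTIFICATE FOR DISTANCE AND TRANSFER

### 3.1 THE CUBIC IDENTITY

**Proposition 1** (Cubic certificate)**.** *If $\|m\|\le1$, then $\|\nabla p_m(s)\|\le3\|s\|^2$ for all $s\in\mathbb R^d$, and $\nabla^2p_m$ is $6$-Lipschitz on $\mathbb R^d$.*

*Proof.* Put $t=\langle m,s\rangle$ and $k=4t^2-\|s\|^2$. Then $\nabla p_m(s)=3(km-2ts)$. Expanding and substituting $\|s\|^2=4t^2-k$ gives

$$\tfrac19\|\nabla p_m(s)\|^2=k^2\|m\|^2-8kt^2+16t^4=\|s\|^4-(1-\|m\|^2)\,k^2. \tag{5}$$

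This proves the gradient bound.

Since $p_m$ is a homogeneous cubic, its third derivative is a constant symmetric trilinear form $T$, with $\nabla^2p_m(z)=T[z,\cdot,\cdot]$ and $\nabla p_m(s)=\frac12T[s,s,\cdot]$. Hence

$$\bigl|s^\top\bigl(\nabla^2p_m(z)-\nabla^2p_m(z')\bigr)s\bigr|=2\,|\langle\nabla p_m(s),z-z'\rangle|\le6\|s\|^2\|z-z'\|.$$

The matrix on the left is symmetric, so the supremum over unit $s$ is its operator norm. ∎

### 3.2 A PATH THAT MATCHES THE CUBIC

The last term of (5) vanishes in two ways: along rays where $k=0$, or everywhere when $\|m\|=1$. These give the two cases below.

**Proposition 2** (Matching pair)**.** *There are a vector $m$ with $\|m\|\le1$ and a path $\gamma_\star$ from $x$ to $y$ inside $B$ such that*

$$p_m(y)-p_m(x)=D=\ell(\gamma_\star).$$

*Proof.* **Case $\theta\ge\pi/3$.** This includes zero endpoints. The path along the two radii through $0$ has weighted length $a^3+b^3=D$. Since $\|u-v\|\ge1$, the vector

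$$m=\frac{u-v}{\|u-v\|^2}$$

has norm at most one. It satisfies $\langle m,u\rangle=\frac12$ and $\langle m,v\rangle=-\frac12$, so (1) gives $p_m(x)=-a^3$ and $p_m(y)=b^3$.

**Case $\theta<\pi/3$.** Here $a,b>0$. Identify the span of $x,y$ isometrically with $\mathbb C$, or with $\mathbb R$ if $\theta=0$, so that $x=a$ and $y=be^{i\theta}$. Then $D=|y^3-x^3|$. As $3\theta<\pi$, the segment from $x^3$ to $y^3$ misses $(-\infty,0]$, and its principal cube root

$$\gamma_\star(t)=\bigl((1-t)x^3+ty^3\bigr)^{1/3}$$

is a smooth path from $x$ to $y$. It lies in $B$ because $|\gamma_\star|^3\le\max\{a^3,b^3\}$. It has weighted length $D$ because $3\gamma_\star^2\gamma_\star'=y^3-x^3$.

Choose a unit $m$ in the span with $y^3-x^3=Dm^3$, which is possible in both $\mathbb R$ and $\mathbb C$. For $z$ in the span, $\langle m,z\rangle=\operatorname{Re}(\bar mz)$, so the triple-angle formula turns (1) into $p_m(z)=\operatorname{Re}(\bar m^3z^3)$. Thus

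$$p_m(y)-p_m(x)=\operatorname{Re}(\bar m^3Dm^3)=D. \qquad ∎$$

### 3.3 PROOF OF THEOREM 1

Take $m$ and $\gamma_\star$ from Proposition 2. If a $C^1$ function $f$ satisfies $\|\nabla f(s)\|\le3c\|s\|^2$ along a path $\gamma$ from $x$ to $y$, then

$$|f(y)-f(x)|=\left|\int_0^1\langle\nabla f(\gamma(t)),\gamma'(t)\rangle\,dt\right|\le c\,\ell(\gamma). \tag{6}$$

**Distance.** By Proposition 1, inequality (6) applies to $f=p_m$ with $c=1$ along every path from $x$ to $y$. It gives $D\le\ell(\gamma)$, with equality for $\gamma_\star$. Hence $d_3(x,y)=D$.

**Upper bound.** For admissible $F$ and $s\in B$,

$$\|\nabla\rho(s)\|=\left\|\int_0^1\bigl(\nabla^2F(w+ts)-H\bigr)s\,dt\right\|\le\frac{L_H}{2}\|s\|^2 .$$

Since $\gamma_\star$ lies in $B$, inequality (6) gives $|\rho(y)-\rho(x)|\le L_HD/6$.

**Attainment.** For $\lambda\in\mathbb R$, let

$$F_\lambda(w+s)=f_0+h^\top s+\tfrac12s^\top Hs+\lambda p_m(s). \tag{7}$$

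This polynomial has the prescribed jet and remainder difference $\lambda D$. By Proposition 1, its Hessian is $6|\lambda|$-Lipschitz on $\mathbb R^d$. Taking $\lambda=L_H/6$ proves (4).

**Unboundedness.** Formula (3) vanishes only if $a=b=0$, or if $a=b$ and $\theta=0$. So $D>0$ when $x\ne y$, and $\lambda D\to\infty$ as $\lambda\to\infty$. ∎

## 4 FROM THE CERTIFICATE TO RANKING GUARANTEES

The two consequences that Anonymous (2027) draws from the theorem follow directly. Let $\Delta_R=F(w+x)-F(w+y)$ be the realized advantage of $y$ over $x$, and let $\Delta_Q$ be the same quantity for the quadratic model. Then

$$\Delta_R=\Delta_Q-\bigl(\rho(y)-\rho(x)\bigr).$$

With $r=L_Hd_3(x,y)/6$, Theorem 1 confines $\Delta_R$ to $[\Delta_Q-r,\Delta_Q+r]$. The objectives (7) with $|\lambda|\le L_H/6$ reach every point of this interval. This is the sharp ranking frontier.

Now let the actions be random, with laws $\mu_0,\mu_1$ having finite third moments. Assume that (2) holds globally or that both laws are supported in $B$. Averaging the upper bound over a coupling and taking the infimum over couplings gives

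$$|\mathbb E\Delta_R-\mathbb E\Delta_Q|\le\frac{L_H}{6}W_{1,d_3}(\mu_0,\mu_1),$$

where $W_{1,d_3}$ is the optimal transport cost for $d_3$.

## 5 RELATED WORK AND LIMITATIONS

The closest work is Anonymous (2027), and we know of no other proof of its theorem. The statement, formula (3), the two shapes of shortest path, the integration of $\nabla\rho$, and the use of cubic extremizers all come from that paper. Its detailed proof is in a supplement that was not available to us. Our comparison is therefore with the argument described in its main text, and its extremizers may coincide with ours. What we contribute is the reduction of both path minimality and admissibility to identity (5), with one explicit family for all endpoints.

The tools for paths are classical. The bound on $\nabla\rho$ appears in Nesterov & Polyak (2006, Lemma 1). Proving a path shortest by exhibiting a function with a controlled gradient is the one-dimensional case of calibration (Harvey & Lawson, 1982). Complex power maps are a standard way to straighten geodesics in the plane with density $r^p$; see Hirsch et al. (2019, Section 4).

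We claim no novelty for the polynomials themselves. For unit $m$, $p_m$ is a rotation of the cubic Chebyshev form of Agrachev et al. (2019). It is also the reducible solution of $\|\nabla p\|^2=9\|s\|^4$ in the classification of Tkachev (2010), so that case of (5) is known. Shorter vectors $m$ are what allow the same formula to handle angles above $\pi/3$. Grecu (2000) studies the unit ball of cubic forms on a real Hilbert space, and Carando & Rodríguez (2018) use binary Chebyshev forms to build multilinear forms that attain their norm at prescribed vectors. Proposition 1 could also be deduced from the theorem of Banach (1938) on norms of symmetric multilinear forms. Identity (5) makes that theorem unnecessary, and Section 3 relies on none of the results cited here.

## 6 DISCUSSION AND CONCLUSION

The shortest-path problem and the worst-objective problem certify each other. Every path in $B$ bounds every admissible remainder difference, so one path and one cubic with equal values are both optimal. The threshold of $60^\circ$ also has an algebraic meaning: it is the smallest angle at which $m=(u-v)/\|u-v\|^2$ lies in the unit ball.

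The hypotheses are those of the original theorem. In particular, the proof supplies no value of $L_H$ for a neural network, and we make no sharpness claim for the transport bound on general action laws.

## AI USE STATEMENT

An AI system developed the proof and wrote this text.

## REPRODUCIBILITY STATEMENT

Sections 2 and 3 contain the complete statement and proof. No numerical or computer-assisted step is used.

## REFERENCES

Andrei Agrachev, Khazhgali Kozhasov, and André Uschmajew. Chebyshev polynomials and best rank-one approximation ratio. *arXiv preprint arXiv:1904.00488*, 2019.

Anonymous. Valuing optimization geometry: Intrinsic value and finite-step transfer guarantees. Submitted to the *International Conference on Learning Representations*, 2027.

Stefan Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7:36–44, 1938.

Daniel Carando and Jorge Tomás Rodríguez. Symmetric multilinear forms on Hilbert spaces: Where do they attain their norm? *arXiv preprint arXiv:1810.09373*, 2018.

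Bogdan C. Grecu. Geometry of three-homogeneous polynomials on real Hilbert spaces. *Journal of Mathematical Analysis and Applications*, 246:217–229, 2000.

Reese Harvey and H. Blaine Lawson, Jr. Calibrated geometries. *Acta Mathematica*, 148:47–157, 1982.

Jack Hirsch, Kevin Li, Jackson Petty, and Christopher Xue. The optimal double bubble for density $r^p$. *arXiv preprint arXiv:1908.10766*, 2019.

Yurii Nesterov and Boris T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108(1):177–205, 2006.

Vladimir G. Tkachev. A generalization of Cartan's theorem on isoparametric cubics. *Proceedings of the American Mathematical Society*, 138(8):2889–2895, 2010.
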